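# Convergence Rates of a Multiplier Algorithm Whose Penalty Parameter Follows the Squared Multipliers

Claude

*Autonomous unpublished manuscript*

**Abstract:** In the multiplier algorithm of Zhu, Tang, Wang and Ding, the inequality constraints pass through a convex function $\phi$, and the $k$-th penalty parameter is at least $k$ times the squared size of the multipliers. We ask how fast this algorithm converges, with exact subproblem solutions and the least admissible penalty parameter, when KKT multipliers need not exist. Suppose that the data are semialgebraic and that the perturbation function is continuous at zero. Then, however degenerate the constraints are, the objective error is $O(1/k)$ at least once in every $O(\log\log k)$ consecutive iterations. For nonconvex problems neither order can be improved. If the problem is also convex and $\phi$ is linear, then $k^2$ times the error converges. When all constraints are of one type the limit is $2p(p-1)$, where $1/p$ is the Hölder exponent of the perturbation function. If such a convex problem has only inequality constraints and has a solution but no KKT multiplier, then any $\phi$ that is nonlinear on the positive half-line makes the dual values converge at least linearly. We also find exact rates for a class of nonconvex problems with $C^2$ data.

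**Key–Words:** multiplier algorithm, rate of convergence, unbounded multipliers, semialgebraic optimization

## 1 Introduction

The multiplier method of Hestenes [9] and Powell [14] owes its speed to the convergence of its multipliers. If a problem has no Lagrange multiplier, the method may still converge, but its speed then depends on how the penalty parameter responds to the growing multiplier estimates. We study one such response for the problem

$$(P)\qquad \min f(x)\quad\text{s.t.}\quad g_i(x)\le 0\ \ (i=1,\dots,m),\qquad h_j(x)=0\ \ (j=1,\dots,l),$$

where all functions are $C^2$ on $\mathbb R^n$. We assume that the feasible set $X$ is nonempty and that $f_*=\inf_{\mathbb R^n}f>-\infty$. The solution set $X^*$ may be empty.

Put $F=(g,h)$, $N=m+l$ and $y=(\lambda,\mu)\in\mathbb R^m\times\mathbb R^l$. A point $x\in X$ is a KKT point if $\nabla f(x)+F'(x)^Ty=0$ for some $y$ with $\lambda\ge0$ and $\langle\lambda,g(x)\rangle=0$. The dual function and the perturbation function are

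$$\theta(y)=\inf_x\{f(x)+\langle y,F(x)\rangle\},\qquad v(\alpha)=\inf\{f(x)\mid g_i(x)\le\alpha,\ |h_j(x)|\le\alpha\ \ \forall i,j\}.$$

Zhu, Tang, Wang and Ding [17] placed a convex function $\phi$ inside the essentially quadratic augmented Lagrangian and required

$$c_k\ge k\max\{1,\|\lambda^k\|^2,\|\mu^k\|^2\}.$$

They proved that all limit points are optimal, and that $f(x^k)\to v(0)$ if and only if $v$ is continuous at $0$. They gave no rate. Their experiments suggest that a nonlinear $\phi$ performs better than a linear one.

Convergence without bounded multipliers is also proved in [13] and, for convex problems, in [5]. The local rate theorems of [2, 6, 10] need a Lagrange multiplier. The complexity bounds in [3, 7] concern approximate KKT points, and without a constraint qualification they give no rate for the objective error. The closest result we know is due to Lu, Su and Tan [12]. For a convex model with a homogeneous contact of degree $p$, they show that the classical method with a fixed penalty parameter has primal error of order $k^{-1/(2p-1)}$. Thus the order deteriorates as the problem becomes more degenerate.

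In this paper we ask what rate the rule of [17] produces when it is taken with equality, and whether $\phi$ changes that rate. Let

$$e_k=v(0)-f(x^k),\qquad a=\lim_{t\to+\infty}\phi'(t)\in[1,\infty].$$

Call (P) *tame* if its data are semialgebraic (for example, polynomial) and $v$ is continuous at $0$. Our answers are the following.

1. For every tame problem and every $\phi$, we have $|e_k|=O(1/k)$ at least once in every $O(\log\log k)$ consecutive iterations (Theorem 6). Both orders are sharp.
2. If $a=1$ and some global solution is not a KKT point, then $\limsup k^2e_k\ge2$ (Theorem 7).
3. For every tame convex problem and $\phi(t)=t$, the limit of $k^2e_k$ exists. With constraints of one type it equals $2p(p-1)$, where $1/p$ is the Hölder exponent of $v$ at $0$ (Theorem 9). So the degree of degeneracy affects only the constant, and this constant does not depend on the scaling of the data.
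4. For tame convex inequality constrained problems with a solution but no KKT multiplier, $a>1$ gives linear convergence of the dual values. The convergence is superlinear exactly when $a=\infty$ (Theorem 10).
5. Suppose the iterates of a possibly nonconvex problem converge to a non-KKT solution whose Fritz John multiplier is unique up to scale, is strictly complementary and satisfies a second-order condition. Then we find the exact rate for every $\phi$ (Theorem 11).

All these rates count outer iterations, each with an exact global minimization. They say nothing about the cost of the subproblems.

Section 2 contains the algorithm and the proofs, Section 3 gives examples, and Section 4 concludes.

## 2 Multiplier Algorithm and Its Rates

As in [17], let $\phi:\mathbb R\to\mathbb R$ be convex and $C^1$, with $\phi(0)=0$, $\phi'(0)=1$ and $\phi(t)\to-\infty$ as $t\to-\infty$. Then $\phi'>0$ and $\phi(t)\ge t$. Moreover, $a=1$ if and only if $\phi(t)=t$ for all $t\ge0$. Define

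$$\psi(t,\lambda)=\tfrac12\big(\max{}^2\{0,\phi(t)+\lambda\}-\lambda^2\big),$$

$$L(x,y,c)=f(x)+\langle\mu,h(x)\rangle+\frac c2\|h(x)\|^2+\frac1c\sum_{i=1}^m\psi(cg_i(x),\lambda_i).$$

For $\lambda\ge0$, the function $\psi(\cdot,\lambda)$ is convex and nondecreasing, and it vanishes at $0$. Its derivative $\psi'(t,\lambda)=\max\{0,\phi(t)+\lambda\}\phi'(t)$ satisfies

$$t\psi'\ge\psi\ge-\tfrac12\lambda^2,\qquad \psi'\le\lambda\ \text{ if }t\le0,\qquad \psi'\ge\max\{\lambda+t,\ \lambda\phi'(t)\}\ \text{ if }t\ge0. \tag{1}$$

**Algorithm 1.**

*Step 0.* Take $x^0$, $\lambda^0\ge0$, $\mu^0$ and $c_0>0$, and put $k=0$.

*Step 1.* Set

$$\lambda_i^{k+1}=\psi'(c_kg_i(x^k),\lambda_i^k),\qquad \mu^{k+1}=\mu^k+c_kh(x^k),$$

$$c_{k+1}=(k+1)\max\{1,\|\lambda^{k+1}\|^2,\|\mu^{k+1}\|^2\}. \tag{2}$$

*Step 2.* Let $x^{k+1}$ be a global minimizer of $L_{k+1}:=L(\cdot,y^{k+1},c_{k+1})$. Increase $k$ by one and return to Step 1.

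**Remark 2.** This is the algorithm of [17], with equality in the penalty rule and without the stopping test. As in [17], the subproblems are assumed to have solutions. For $k\ge1$, rule (2) gives

$$\|y^k\|^2\le 2c_k/k,\qquad k\le c_k\le k\max\{1,\|y^k\|^2\}. \tag{3}$$

We write $e(x)=v(0)-f(x)$ and $\rho(\alpha)=v(0)-v(\alpha)$. The vector of constraint violations is $r(x)=(\max\{0,g_i(x)\},|h_j(x)|)\in\mathbb R^N_+$. Thus $e(x)\le\rho(\|r(x)\|)$. Put

$$q_c(x)=\big(\phi(c\max\{0,g_i(x)\}),\ c|h_j(x)|\big),\qquad Q_c(x)=\frac{\|q_c(x)\|^2}{2c},\qquad \Delta(c)=\sup_x\{e(x)-Q_c(x)\}.$$

Convexity of $\phi$ gives $Q_c\ge\frac c2\|r\|^2$ and $Q_{sc}\ge sQ_c$ for $s\ge1$. The function $\Delta$ is nonnegative and nonincreasing. For $y\ne0$ let

$$\kappa(y)=\max\{\|\lambda\|^2,\|\mu\|^2\}/\|y\|^2\in[\tfrac12,1].$$

It equals $1$ if $m=0$ or $l=0$.

**Lemma 3.** *For all $k\ge1$ we have $L_k(x^k)\le v(0)$ and*

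$$\nabla f(x^k)+F'(x^k)^Ty^{k+1}=0,\qquad \sum_{i=1}^m\lambda_i^{k+1}\max\{0,-g_i(x^k)\}\le\frac1k, \tag{4}$$

$$e_k\ge-\frac1k,\qquad c_k\|r(x^k)\|^2\le4e_k+\frac8k, \tag{5}$$

$$\Delta(2c_k)-\frac2k\le e_k\le2\Delta(c_k/4)+\frac2k. \tag{6}$$

*If $a=1$ or $m=0$, then also*

$$\|y^{k+1}\|^2\le\|y^k\|^2+2c_k\big(L_k(x^k)-f(x^k)\big)\le\|y^k\|^2+2c_ke_k. \tag{7}$$

*Proof.* On $X$ we have $L_k\le f$, so $L_k(x^k)\le v(0)$. The equation in (4) is $\nabla L_k(x^k)=0$. The inequality in (4) follows from (1) and (3).

Let $\tilde y(x)$ have the components $\max\{0,\phi(c_kg_i(x))+\lambda_i^k\}$ and $|\mu_j^k+c_kh_j(x)|$. Then

$$L_k(x)-f(x)=\frac{\|\tilde y(x)\|^2-\|y^k\|^2}{2c_k}\ge-\frac1k .$$

This gives $e_k\ge-1/k$. It also gives (7), since $\|y^{k+1}\|\le\|\tilde y(x^k)\|$ in the cases considered there.

Comparing components, we see that $\|\tilde y(x)-q_{c_k}(x)\|\le\|y^k\|$. Hence, by (3),

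$$\tfrac12Q_{c_k}(x)-\frac2k\le L_k(x)-f(x)\le2Q_{c_k}(x)+\frac1k .$$

The left inequality yields $Q_{c_k}(x^k)\le2e_k+4/k$. This proves (5), and it shows that

$$\Delta(c_k/4)\ge e_k-\tfrac14Q_{c_k}(x^k)\ge\tfrac12e_k-\frac1k .$$

The right inequality yields $e_k+1/k\ge v(0)-\min L_k\ge\Delta(2c_k)-1/k$. □

An estimate of the form (7) appears in [7]. If (P) is tame, then (5) implies $r(x^k)\to0$, and hence $e_k\to0$.

We use two standard facts about semialgebraic sets; see [16].

(S1) A set defined from semialgebraic sets by a first-order formula is semialgebraic. A semialgebraic family of nonempty sets has a semialgebraic selection.

(S2) A semialgebraic function $\chi(s)$ either vanishes for all small $s>0$, or is $C^1$ for small $s>0$ with $\chi(s)\sim As^\sigma$ and $s\chi'(s)/\chi(s)\to\sigma$ as $s\downarrow0$. Here $A\neq0$ and $\sigma\in\mathbb Q$. The same holds as $s\to+\infty$.

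The next lemma is the reason why Hölder exponents disappear from the orders of convergence.

**Lemma 4.** *Let $S\subseteq(0,\infty)\times\mathbb R^N$ be semialgebraic and let $\delta\in(0,1]$. There is $\eta\in(0,1)$ with the following property. For each $(\epsilon,w)\in S$ with $\epsilon\le\eta$ there are $(\epsilon^\pm,w^\pm)\in S$ such that*

$$\epsilon^+\ge(1+\eta)\epsilon,\qquad \epsilon^-\le(1-\eta)\epsilon,\qquad |w_i^\pm-w_i|\le\delta|w_i|,\qquad |w_i^-|\ge|w_i|-1\quad\forall i .$$

*Proof.* Otherwise (S1) gives a semialgebraic curve $(\epsilon(\eta),w(\eta))\in S$, $0<\eta<1$, whose point with parameter $\eta$ violates the assertion for that $\eta$. Since $0<\epsilon(\eta)\le\eta$, (S2) gives $\epsilon(\eta)\sim A\eta^\sigma$ with $\sigma\ge1$. Each $w_i$ vanishes near $0$ or satisfies $w_i(\eta)\sim A_i\eta^{\sigma_i}$.

Fix $s>1$ with $s^{|\sigma_i|}<1+\delta$ for all $i$. Let $(\epsilon^\pm,w^\pm)$ be the points of the curve with parameters $s^{\pm1}\eta$. For small $\eta$ the first three requirements hold. The last one holds too, because $|w_i^-|\ge|w_i|$ if $\sigma_i<0$, while $w_i^--w_i\to0$ otherwise. This is a contradiction. □

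**Lemma 5.** *Let (P) be tame. There are $\nu\in(0,1)$ and $C_0>0$ such that, for all large $c$ and $k$,*

$$\Delta(sc)\le2s^{-\nu}\Delta(c)\quad\forall s\ge1,\qquad\qquad |e_k|\le\frac{C_0}k\Big(1+\frac{c_{k+1}}{c_k}\Big). \tag{8}$$

*Proof.* Apply Lemma 4 with $\delta=1$ to $S=\{(e(x),r(x))\mid e(x)>0\}$. Let $e(x)>Q_{4c}(x)$. Then $2c\|r(x)\|^2\le v(0)-f_*$, so $0<e(x)\le\eta$ if $c$ is large. Hence there is $x'$ with $r(x')\le2r(x)$ and $e(x')\ge(1+\eta)e(x)$. Since $Q_c(x')\le2Q_{2c}(x)\le Q_{4c}(x)$, we obtain

$$\Delta(c)\ge(1+\eta)\big(e(x)-Q_{4c}(x)\big).$$

Thus $\Delta(c)\ge(1+\eta)\Delta(4c)$. Iterating gives the first estimate with $\nu=\log_4(1+\eta)$.

For the second estimate we need a componentwise form of the Bochnak–Łojasiewicz inequality [4]. We claim that there is $\eta>0$ such that

$$\sum_{i=1}^N|y_iF_i(x)|\ge\eta\,e(x)\quad\text{whenever}\quad\nabla f(x)+F'(x)^Ty=0,\ \ 0<e(x)\le\eta. \tag{9}$$

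If not, choose counterexamples $(x(\eta),y(\eta))$ semialgebraically. For small $\eta$,

$$\eta\frac d{d\eta}e(x(\eta))=\sum_iy_i(\eta)\,\eta\frac d{d\eta}F_i(x(\eta)).$$

By (S2), the left side is asymptotic to $\sigma e(x(\eta))$ with $\sigma\ge1$. The right side is $O(\sum_i|y_iF_i|)=O(\eta\,e(x(\eta)))$. This contradiction proves (9).

By (1) and Step 1, $c_k\|r(x^k)\|\le\|y^{k+1}-y^k\|$. So for large $k$ with $e_k>0$, relations (9), (4) and (3) give

$$\eta e_k\le\|y^{k+1}\|\,\|r(x^k)\|+\frac1k\le\frac{3\|y^{k+1}\|^2+\|y^k\|^2}{2c_k}+\frac1k\le\frac{3c_{k+1}}{kc_k}+\frac2k .$$

The case $e_k\le0$ is covered by (5). □

By (8), the error is $O(1/k)$ at every iteration after which the penalty parameter at most doubles. A larger error forces a large increase of $c_k$, which then reduces the error. This gives our first theorem.

**Theorem 6.** *Let (P) be tame and let $\phi$ be arbitrary. There is $C$ such that, for every large $k$, some index $j\in[k,\ k+C\ln\ln k]$ satisfies*

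$$|f(x^j)-v(0)|\le C/j,\qquad \|r(x^j)\|\le C/j .$$

*Proof.* Put $w_j=je_j$, and let $M\ge\max\{3,16C_0\}$. Suppose that $j$ is large and $w_j\ge M$. By (8), $c_{j+1}/c_j\ge w_j/(2C_0)\ge8$. Using (6), then (8), then (6) again, we get

$$\begin{aligned}w_{j+1}&\le2(j+1)\Delta(c_{j+1}/4)+2\\&\le8j\Big(\frac{c_{j+1}}{8c_j}\Big)^{-\nu}\Delta(2c_j)+2\le8(16C_0)^\nu w_j^{-\nu}(w_j+2)+2 .\end{aligned}$$

If $M$ is fixed large enough, the last expression is at most $w_j^{1-\nu/2}$.

For large $k$ we have $w_k\le k$. If $w_k,\dots,w_{k+i}$ are all at least $M$, it follows that $1\le\ln M\le(1-\nu/2)^i\ln k$. Hence $i=O(\ln\ln k)$. At an index $j$ with $w_j<M$, both bounds follow from (5) and $c_j\ge j$. □

The following lower bound needs neither tameness nor convexity.

**Theorem 7.** *Let $a=1$. Suppose that $\rho(\alpha)\ge A\alpha^{1/p}$ for small $\alpha>0$, where $A>0$ and $p>1$. Then*

$$\limsup_{k\to\infty}k^2e_k\ge2(p-1).$$

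*The assumption on $\rho$ holds with $p=2$ whenever some $x^*\in X^*$ is not a KKT point.*

*Proof.* Suppose that $e_k\le E/k^2$ for large $k$, where $0<E<2(p-1)$. Put $R_k=\max\{1,\|y^k\|\}$. By (7) and (3), $R_{k+1}^2\le(1+2E/k)R_k^2$. Therefore $R_k=O(k^E)$ and $c_k=O(k^{2E+1})$.

Since $\phi(t)=t$ for $t\ge0$, testing $L_k$ on the points that define $v(\alpha)$ gives

$$L_k(x^k)\le v(0)-\rho(\alpha)+N(R_k\alpha+c_k\alpha^2).$$

Take $\alpha=((E+2)/(Ak^2))^p$. The last term is then $O(k^{E-2p}+k^{2E+1-4p})=o(k^{-2})$. So $L_k(x^k)-f(x^k)\le-1/k^2$ for large $k$. Now (7) gives $\|y^{k+1}\|^2\le\|y^k\|^2-2/k$ for all large $k$, which is impossible.

If $x^*\in X^*$ is not a KKT point, Farkas' lemma gives a direction $d$ that satisfies the linearized active constraints and has $\langle\nabla f(x^*),d\rangle<0$. Then $\|r(x^*+sd)\|=O(s^2)$, while $e(x^*+sd)/s$ has a positive limit as $s\downarrow0$. This proves the last assertion. □

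We now turn to tame *convex* problems, in which $f$ and the $g_i$ are convex and the $h_j$ are affine. Put $G(y)=v(0)-\theta(y)$ if $\lambda\ge0$ and $G(y)=+\infty$ otherwise. This function is nonnegative, proper, closed, convex and semialgebraic. Write $G_k=G(y^k)$.

For $\alpha>0$ the problem defining $v(\alpha)$ satisfies Slater's condition. Strong duality therefore gives

$$\rho(\alpha)=\min_y\{G(y)+\alpha\|y\|_1\}. \tag{10}$$

Thus $\inf G=0$ and $\rho$ is concave. If $\rho\equiv0$, put $p=1$. Otherwise (S2) defines a rational number $p\ge1$ by

$$v(0)-v(\alpha)\sim A\alpha^{1/p}\qquad(\alpha\downarrow0).$$

By (10) and the closedness of $G$, we have $p=1$ if and only if $G$ has a zero, that is, if and only if the dual problem has a solution. If (P) has a solution but no KKT multiplier, then $p\ge2$ by the last part of the preceding proof.

**Lemma 8.** *Let (P) be tame and convex, let $\phi$ be arbitrary, and let $k\ge1$. For every $z$ with $G(z)<\infty$,*

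$$G_{k+1}\le G(z)+\langle z-y^{k+1},F(x^k)\rangle\le G(z)+\frac1{c_k}\sum_{i=1}^NE_i, \tag{11}$$

*where $E_i=\frac12(z_i-y_i^k)^2$. If $i\le m$, $t_0>0$ and $\lambda_i^k\le z_i\le\phi'(t_0)\lambda_i^k$, one may instead take $E_i=t_0(z_i-\lambda_i^k)$. Moreover, $G_k$ is nonincreasing and $G_k=O(k^{-2})$.*

*Proof.* By (4) and convexity, $x^k$ minimizes $f+\langle y^{k+1},F\rangle$. Hence

$$e_k=G_{k+1}+\langle y^{k+1},F(x^k)\rangle. \tag{12}$$

Also $e_k\le G(z)+\langle z,F(x^k)\rangle$, which proves the first inequality of (11).

For the second, put $t=c_kF_i(x^k)$. We show that $(z_i-y_i^{k+1})t\le E_i$. For an equality constraint this is clear, since $y_i^{k+1}=y_i^k+t$. For $i\le m$, (1) and $\phi(t)\ge t$ give

$$t\lambda_i^{k+1}\ge\tfrac12\big(\max{}^2\{0,\lambda_i^k+t\}-(\lambda_i^k)^2\big)\ge z_it-\tfrac12(z_i-\lambda_i^k)^2 .$$

If $\lambda_i^k\le z_i\le\phi'(t_0)\lambda_i^k$, then by (1) the product $(z_i-\lambda_i^{k+1})t$ is nonpositive for $t\notin[0,t_0]$. For $t\in[0,t_0]$ it is at most $t_0(z_i-\lambda_i^k)$.

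Taking $z=y^k$ shows that $G_k$ is nonincreasing. By (1), $\langle y^{k+1},F(x^k)\rangle\ge L_k(x^k)-f(x^k)\ge-1/k$. So (12) gives $G_k\to0$. We may assume that all $G_k$ are positive.

Apply Lemma 4 with $\delta=1$ to

$$S=\{(G(y),y)\mid0<G(y)<\infty\}. \tag{13}$$

For large $k$ we get $z$ with $\|z-y^k\|\le\|y^k\|$ and $G(z)\le(1-\eta)G_k$. Using (11) at $y^k+s(z-y^k)$, together with (3), we find

$$G_{k+1}\le(1-s\eta)G_k+s^2/k\qquad(0\le s\le1).$$

The choice $s=\min\{1,\eta kG_k/2\}$ gives $G_{k+1}\le(1-s\eta/2)G_k$. Hence

$$\frac1{G_{k+1}}\ge\frac1{G_k}+\min\Big\{\frac\eta{2G_k},\frac{\eta^2k}4\Big\}.$$

If $k\ge6/\eta$, $0<\epsilon\le\eta^2/12$ and $1/G_k\ge\epsilon k^2$, the minimum is at least $3\epsilon k$, and so $1/G_{k+1}\ge\epsilon(k+1)^2$. Induction with a sufficiently small $\epsilon$ completes the proof. □

For linear $\phi$ we can find the exact constant. The proof compares the multipliers with a Tikhonov path. Comparisons of this kind are used for gradient systems in [1] and for divergent gradient descent in [11].

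**Theorem 9.** *Let (P) be tame and convex, and let $\phi(t)=t$. If $p=1$, then $k^2e_k\to0$. If $p>1$, then $y^k/k^{2p-2}$ converges to some $\bar y\ne0$, we have $\|r(x^k)\|=O(k^{-2p})$, and*

$$\lim_{k\to\infty}k^2\big(v(0)-f(x^k)\big)=\frac{2p(p-1)}{\kappa(\bar y)} .$$

*In particular, the limit is $2p(p-1)$ whenever $m=0$ or $l=0$.*

*Proof.* By [15], $y^{k+1}=\operatorname{prox}_{c_kG}(y^k)$ for $k\ge1$. That is, $u^k=(y^{k+1}-y^k)/c_k$ satisfies $-u^k\in\partial G(y^{k+1})$. Put $T_k=c_1+\dots+c_{k-1}$. For a proximal point sequence, $\|u^k\|$ is nonincreasing, $G_k-G_{k+1}\ge c_k\|u^k\|^2$, and $2c_k(G_{k+1}-G(z))\le\|y^k-z\|^2-\|y^{k+1}-z\|^2$; see [8]. Summing gives, for $2\le j<k$ and all $z$,

$$\|u^k\|^2\le\frac{G_j}{T_k-T_j},\qquad G_k\le G(z)+\frac{\|y^j-z\|^2}{2(T_k-T_j)}. \tag{14}$$

We have $\|r(x^k)\|\le\|u^k\|$, and $u_i^k=F_i(x^k)$ whenever $y_i^{k+1}\ne0$. So (12) becomes

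$$e_k=G_{k+1}+\langle y^{k+1},u^k\rangle. \tag{15}$$

If $p=1$, then $y^k$ converges to a zero $z$ of $G$ [15]. Using (14) with $j=\lfloor k/2\rfloor$ and $c_i\ge i$, we get first $G_k=o(k^{-2})$ and then $\|u^k\|=o(k^{-2})$. Hence $k^2e_k\to0$. From now on let $p>1$.

*Step 1: the Tikhonov path.* Let $z(\tau)=\operatorname{prox}_{\tau G}(0)$, so that $-z(\tau)/\tau\in\partial G(z(\tau))$. As $\tau\to\infty$ we have $G(z(\tau))\to0$, and therefore $\|z(\tau)\|\to\infty$. By (S2) there are $\gamma>0$ and $b\neq0$ with

$$z(\tau)=\tau^\gamma(b+o(1)),\qquad z'(\tau)=\gamma\tau^{\gamma-1}(b+o(1)).$$

The function $s\mapsto G(z(s))+\langle z(\tau),z(s)\rangle/\tau$ is minimal at $s=\tau$. So for large $\tau$,

$$\frac d{d\tau}G(z(\tau))=-\frac{\langle z(\tau),z'(\tau)\rangle}\tau\sim-\gamma\|b\|^2\tau^{2\gamma-2}.$$

Integration shows that $\gamma<\frac12$ and that

$$G(z(\tau))\sim\beta^{-1}\|b\|^2\tau^{2\gamma-1},\qquad \beta=(1-2\gamma)/\gamma .$$

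The point $z(\tau)$ minimizes $G$ on the ball of radius $\|z(\tau)\|$. Hence $\min_{\|y\|\le R}G(y)$ is asymptotic to a positive multiple of $R^{-\beta}$. By (10), $\rho(\alpha)$ is then of exact order $\alpha^{\beta/(1+\beta)}$. Therefore $\beta=1/(p-1)$.

*Step 2: the multipliers follow the path.* Since $G_k\to0$ and $G$ has no zero, $\|y^k\|\to\infty$. By Lemma 8 and (3),

$$\|y^{k+1}-y^k\|^2\le c_kG_k=o(\|y^k\|^2).$$

Thus $c_{k+1}/c_k\to1$, and consequently $c_k/T_k\to0$.

Put $\tau_k=T_k/\gamma$ and $w^k=z(\tau_k)$. Both $w^{k+1}-w^k$ and $c_kw^{k+1}/\tau_{k+1}$ equal $c_k\tau_k^{\gamma-1}(b+o(1))$. So the point $\hat w^k=w^{k+1}-c_kw^{k+1}/\tau_{k+1}$ satisfies

$$\|\hat w^k-w^k\|=o(\tau_{k+1}^\gamma-\tau_k^\gamma),\qquad \operatorname{prox}_{c_kG}(\hat w^k)=w^{k+1}.$$

Proximal maps are nonexpansive, so $\|y^{k+1}-w^{k+1}\|\le\|y^k-w^k\|+o(\tau_{k+1}^\gamma-\tau_k^\gamma)$. Summation gives $\|y^k-w^k\|=o(\tau_k^\gamma)$.

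*Step 3: the penalty rule.* Put $\kappa=\kappa(b)$. Now (2) gives $c_k\sim\kappa\|b\|^2k\tau_k^{2\gamma}$. Hence $\tau_{k+1}^{1-2\gamma}-\tau_k^{1-2\gamma}\sim\beta\kappa\|b\|^2k$, and

$$\tau_k^{1-2\gamma}\sim\tfrac12\beta\kappa\|b\|^2k^2 .$$

It follows that $T_k/k^{4p-2}$ has a positive limit, that $y^k/k^{2p-2}$ tends to a positive multiple $\bar y$ of $b$, and that

$$k^2G(w^k)\to B:=2(p-1)^2/\kappa .$$

*Step 4: the values.* The subgradient inequality at $w^k$ gives

$$G_k\ge G(w^k)-\|w^k\|\,\|y^k-w^k\|/\tau_k=(B-o(1))k^{-2}.$$

For fixed $s\in(0,1)$, use (14) with $j=\lfloor sk\rfloor$ and $z=w^j$. This gives $\limsup k^2G_k\le B/s^2$. Therefore $k^2G_k\to B$. The first inequality of (14) also gives $\|u^k\|=O(k^{-2p})$.

Finally, fix any $s>0$ and put $j=\lfloor sk\rfloor$. We have $G_j\ge G_{k+1}-\langle u^k,y^j-y^{k+1}\rangle$ and $y^j=s^{2p-2}y^{k+1}+o(k^{2p-2})$. Hence

$$(s^{2p-2}-1)\,k^2\langle u^k,y^{k+1}\rangle\ge B(1-s^{-2})-o(1).$$

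Letting $k\to\infty$, and then $s\to1$ from each side, gives $k^2\langle u^k,y^{k+1}\rangle\to B/(p-1)$. By (15), $k^2e_k\to Bp/(p-1)=2p(p-1)/\kappa$. □

For $p>1$, rule (2) thus makes $c_k$ grow like $k^{4p-3}$, although $p$ is not known to the algorithm. We show next that a nonlinear $\phi$ can break the barrier of Theorem 7.

**Theorem 10.** *Let (P) be tame and convex, with $l=0$ and $p\ge2$. (The last condition holds if (P) has a solution but no KKT multiplier.) Let $a>1$, and put $q=\limsup G_{k+1}/G_k$. Then*

$$1/a\le q<1\ \text{ if }a<\infty,\qquad q=0\ \text{ if }a=\infty .$$

*Moreover, $|e_k|+\|r(x^k)\|=O(\sqrt{G_k})$.*

*Proof.* As before, $G_k>0$ and $\|\lambda^k\|\to\infty$. So $c_k=k\|\lambda^k\|^2$ for large $k$. Since $p\ge2$, there is $A>0$ with $\rho(\alpha)\ge A\sqrt\alpha$ for small $\alpha$. Taking $\sqrt\alpha=A/(2\|\lambda^k\|_1)$ in (10) gives

$$G_k\ge A^2/(4\|\lambda^k\|_1). \tag{16}$$

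Fix $\delta\in(0,1]$ with $1+\delta<a$, and take $\eta$ from Lemma 4 for the set (13). Let $M\ge1$ be an integer with $(1+\delta)^M<a$, and choose $t_0>0$ with $\phi'(t_0)\ge(1+\delta)^M$. For large $k$, applying Lemma 4 $M$ times gives $z$ with

$$G(z)\le(1-\eta)^MG_k,\qquad \lambda_i^k-M\le z_i\le\phi'(t_0)\lambda_i^k\quad\forall i .$$

In (11), use the first form of $E_i$ if $z_i<\lambda_i^k$ and the second form otherwise. Then $\sum_iE_i=O(\|\lambda^k\|)$. By (16),

$$G_{k+1}\le(1-\eta)^MG_k+O\Big(\frac1{k\|\lambda^k\|}\Big)=\big((1-\eta)^M+O(1/k)\big)G_k .$$

The choice $M=1$ is always allowed, so $q<1$. If $a=\infty$, every $M$ is allowed, so $q=0$.

Put $t_i=c_kg_i(x^k)$. Taking $z=\lambda^k$ in the first inequality of (11) gives

$$\sum_i(\lambda_i^{k+1}-\lambda_i^k)t_i\le c_kG_k. \tag{17}$$

By (1), every term is nonnegative, and $c_k\|r(x^k)\|^2\le G_k$. If $a<\infty$, it follows that

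$$\|\lambda^{k+1}\|\le a\big(\|\lambda^k\|+ac_k\|r(x^k)\|\big)\le a\|\lambda^k\|\big(1+a\sqrt{kG_k}\big).$$

Since $kG_k\to0$, (16) now gives $q\ge\limsup G_k^{1/k}\ge1/a$.

It remains to bound $e_k$. From above, $e_k\le G_k+\langle\lambda^k,g(x^k)\rangle\le G_k+\sqrt{G_k/k}$. From below, (12) shows that it suffices to bound $\lambda_i^{k+1}|t_i|/c_k$ when $t_i<0<\lambda_i^{k+1}$.

If $\phi'(t_i)\le\frac12$, then $\lambda_i^{k+1}\le\lambda_i^k-\lambda_i^{k+1}$, and (17) gives the bound $G_k$. If $\phi'(t_i)>\frac12$, then $\lambda_i^k-\lambda_i^{k+1}\ge-\phi(t_i)\ge|t_i|/2$. In that case (17) gives $t_i^2\le2c_kG_k$, and hence the bound $\sqrt{2G_k/k}$. □

Our last theorem treats a basic type of degenerate solution for arbitrary $C^2$ data. It also shows why equality constraints were excluded from Theorem 10.

**Theorem 11.** *Suppose that $x^k\to x^*$ and that $x^*$ is not a KKT point. Let $I=\{i\mid g_i(x^*)=0\}$, let $\bar F=(g_I,h)$, and let $J=\bar F'(x^*)$. Assume that*

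*(B1) $\ker J^T$ is spanned by a unit vector $\xi=(\xi_\lambda,\xi_\mu)$ with $\xi_i>0$ for all $i\in I$;*

*(B2) $H=\nabla^2\langle\xi,\bar F\rangle(x^*)$ is positive definite on $\ker J$.*

*Put $\kappa=\kappa(\xi)$. Then $\|x^k-x^*\|/e_k$ has a finite positive limit, and the following hold.*

1. *If $a=1$, then $k^2e_k\to4/\kappa$.*
2. *If $a>1$ and $\xi_\mu\ne0$, then $k^2e_k\to4\|\xi_\mu\|^2/\kappa$.*
3. *If $a>1$ and $\xi_\mu=0$, then $e_{k+1}/e_k\to1/a$, where $1/\infty=0$.*

*Proof.* By (5), $x^*\in X^*$, $e_k\to0$ and $\|r(x^k)\|=o(c_k^{-1/2})$. With (3), this gives $\|\mu^{k+1}\|=o(\sqrt{c_k})$.

For $i\notin I$ and large $k$ we have $\lambda_i^{k+1}\le\max\{0,\lambda_i^k+\phi(c_kg_i(x^k))\}$, and $\phi(c_kg_i(x^k))\to-\infty$. So $\lambda_i^k=0$ eventually. We delete these components and write $F$ for $\bar F$.

*Step 1: stationarity.* Put $R_k=\langle\xi,y^k\rangle$. Write $R=R_{k+1}$, $y^{k+1}=R\xi+w$ and $d=x^k-x^*$. By (4),

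$$\nabla f(x^*)+RHd+J^Tw=o(1+|R|\|d\|+\|w\|).$$

Since $J^T$ is injective on $\xi^\perp$, we get $\|w\|=O(1+|R|\|d\|)$. Since $x^*$ is not a KKT point, $\|y^k\|\to\infty$. Thus $|R|\to\infty$ and $w=o(|R|)$. If $\Pi$ is the orthogonal projection onto $\ker J$, then

$$\Pi\nabla f(x^*)+R\,\Pi Hd=o(1+|R|\|d\|). \tag{18}$$

Here $\Pi\nabla f(x^*)\ne0$. Otherwise $\nabla f(x^*)+J^Ty=0$ would have a solution, and adding a large multiple of $\xi$ would give a KKT multiplier. Therefore $\liminf|R|\|d\|>0$.

*Step 2: $F(x^k)=o(\|d\|)$.* By (4) and (B1), $\max\{0,-g_i(x^k)\}=o(1/|R|)=o(\|d\|)$ for $i\in I$. To treat $r(x^k)$, it suffices to show that $\liminf c_k\|d\|^2>0$. Step 1 gives this along the indices with $|R|\le\sqrt{c_k}$.

Suppose that $|R|>\sqrt{c_k}$ along a subsequence. Then $\|\mu^{k+1}\|=o(\sqrt{c_k})$ forces $\xi_\mu=0$. Along this subsequence $\lambda_i^{k+1}/(1+\lambda_i^k)\to\infty$ for each $i\in I$, which forces $c_kg_i(x^k)\ge1$ eventually. Hence $1/c_k\le\langle\xi,F(x^k)\rangle=O(\|d\|^2)$, as required.

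*Step 3: reduction to a scalar recursion.* By Step 2, $Jd=o(\|d\|)$, so $d-\Pi d=o(\|d\|)$. Now (18) and (B2) show that $Rd$ is bounded. They also show that it converges to the vector $d^*\in\ker J\setminus\{0\}$ defined by $\Pi Hd^*=-\Pi\nabla f(x^*)$. With $B=\frac12\langle Hd^*,d^*\rangle>0$, Taylor's formula gives

$$R_{k+1}e_k\to2B,\qquad R_{k+1}^2\langle\xi,F(x^k)\rangle\to B,\qquad y^k=R_k\xi+O(1). \tag{19}$$

We have $R_k\to+\infty$. If $I\ne\emptyset$, this follows from $\lambda^k\ge0$. If $I=\emptyset$, it follows from $R_{k+1}-R_k=c_k\langle\xi,F(x^k)\rangle>0$. Hence $\|d\|/e_k\to\|d^*\|/(2B)$.

Put $t=c_kF(x^k)$ and $D_k=R_{k+1}-R_k$. By (2) and (19),

$$\langle\xi,t\rangle\sim\kappa Bk\,(R_k/R_{k+1})^2,\qquad \langle\xi,t\rangle=\|\xi_\mu\|^2D_k+\sum_{i\in I}\xi_it_i+O(1). \tag{20}$$

By (1), $t_i\le\max\{0,\lambda_i^{k+1}-\lambda_i^k\}$ for $i\in I$. So $\langle\xi,t\rangle\le\max\{0,D_k\}+O(1)$. Distinguishing whether or not $R_{k+1}\ge2R_k$, we obtain $D_k\ge\min\{R_k,\kappa Bk/5\}$ for large $k$. Consequently

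$$D_k\to\infty,\qquad R_k/k\to\infty,\qquad \langle\xi,t\rangle=O(k).$$

By (1) again, for $i\in I$ and large $k$ we have $t_i>0$ and

$$\phi'(t_i)\le\lambda_i^{k+1}/\lambda_i^k=(1+o(1))R_{k+1}/R_k. \tag{21}$$

*Case 1: $a=1$.* Here $t=y^{k+1}-y^k$, so $D_k=\langle\xi,t\rangle=O(k)$ and $R_{k+1}/R_k\to1$. By (20), $D_k\sim\kappa Bk$. Hence $R_k\sim\kappa Bk^2/2$, and (19) gives the claim.

*Case 2: $a>1$ and $\xi_\mu\ne0$.* By (20), $D_k=O(k)$, so again $R_{k+1}/R_k\to1$. Since $a>1$, (21) shows that the $t_i$, $i\in I$, are bounded. Thus $\|\xi_\mu\|^2D_k\sim\kappa Bk$, and we conclude as in Case 1.

*Case 3: $a>1$ and $\xi_\mu=0$.* Along any subsequence on which $R_{k+1}/R_k$ is bounded, (20) gives $\max_{i\in I}t_i\to\infty$. So (21) yields $\liminf R_{k+1}/R_k\ge a$. If $a<\infty$, then $\lambda_i^{k+1}\le a(\lambda_i^k+at_i)$ with $t_i=O(k)=o(R_k)$, and so $\limsup R_{k+1}/R_k\le a$. Thus $R_{k+1}/R_k\to a$, and (19) gives the claim. □

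## 3 Examples

All examples are solved analytically, and the conclusions hold for any initial data. The first three have $m=0$, so they apply to every $\phi$. They show that the rate, the length of the window and the semialgebraic assumption in Theorem 6 are all needed. In each example $X=\{0\}$, and $x^k\to0$ by (5).

**Example 12.** *The order $1/k$ is attained.* Consider the tame problem

$$\min\ -x^2+\max{}^3\{0,x^2-1\}\quad\text{s.t.}\quad x^3=0 .$$

Since $L_k$ takes negative values near $0$, we have $x^k\ne0$. For large $k$, (4) gives $\mu^{k+1}=2/(3x^k)$. Comparing $L_k(x)$ with $L_k(-x)$ gives $\mu^kx^k<0$. So $s_k=|\mu^k|$ satisfies

$$27s_{k+1}^3(s_{k+1}+s_k)=8ks_k^2 .$$

Write $s_k=u\sqrt{4k/27}$ and $s_{k+1}=u'\sqrt{4k/27}$. Then $u'^3(u'+u)=2u^2$, so $u'$ lies between $1$ and $u^{2/3}$. Hence $\ell_k=|\ln(s_k/\sqrt{4k/27})|$ satisfies $\ell_{k+1}\le\frac23\ell_k+\frac1{2k}$, and $\ell_k\to0$. Since $e_k=4/(9s_{k+1}^2)$, we obtain $ke_k\to3$.

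**Example 13.** *Windows of length $\ln\ln k$ are needed.* Consider the tame problem

$$\min\ -\max{}^3\{0,x\}+\max{}^4\{0,x-1\}\quad\text{s.t.}\quad x^5|x|=0 .$$

Here $\Delta(c)=\frac34(2c)^{-1/3}$ for $c\ge\frac12$, and again $x^k\neq0$. By (4), $\mu^{k+1}=0$ if $x^k<0$, and $\mu^{k+1}=1/(2e_k)$ if $0<x^k<1$.

Suppose that $x^k>0$ for all large $k$. Then $\mu^k\to+\infty$. Comparing $x^k$ with the point where $h=-\mu^k/c_k$ gives $-e_k\le L_k(x^k)\le-1/(2k)$. Thus $\mu^{k+1}\le k$. On the other hand,

$$\mu^{k+1}-\mu^k=c_ke_k^2=\frac k4\Big(\frac{\mu^k}{\mu^{k+1}}\Big)^2\ge\min\Big\{\mu^k,\frac k{16}\Big\}\to\infty,$$

which is a contradiction. Hence the set $K=\{k\mid c_k=k\}$ is infinite.

By (7),

$$c_{j+1}\le2c_j(1+2j|e_j|). \tag{22}$$

Put $b_j=jc_j^{-1/3}$. By (6) and (22), $c_{j+1}\le Cc_j(1+b_j)$. So $b_{j+1}\ge\sqrt{b_j}$ whenever $b_j$ exceeds a fixed constant. For large $k\in K$ we have $b_k=k^{2/3}$, and therefore

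$$\ln b_j\ge\tfrac23(\ln k)^{1-\ln2}\qquad(k\le j\le k+\ln\ln k).$$

By the left inequality of (6), the minimum of $je_j$ over this window tends to $\infty$ as $k\to\infty$ in $K$.

**Example 14.** *Smoothness cannot replace semialgebraicity.* Let $f(x)=(x-1)^2$ and $h(x)=\exp(-1/x^2)$, with $h(0)=0$. Then $v$ is continuous at $0$. Testing with $x=(\ln c)^{-1/2}$ gives $\Delta(c)\ge(\ln c)^{-1/2}$ for large $c$. Inequality (22) still holds and gives $\ln c_k=O(k\ln k)$. By (6), $\liminf e_k\sqrt{k\ln k}>0$.

**Example 15.** *The effect of $\phi$.* Consider the problem

$$\min\ (x_1-1)^2+x_2^2\quad\text{s.t.}\quad 2x_1^2-x_2\le0,\quad x_2-x_1^2\le0,$$

whose second constraint function is nonconvex. Theorem 11 applies with $\xi=(1,1)/\sqrt2$. It also applies if the second constraint is made an equality. Table 1 gives the rates for the three convex functions $\phi$ tested in [17].

Table 1: Exact rates for Example 15

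| $\phi(t)$ for $t\ge0$ | $a$ | Two inequalities | Second constraint an equality |
|---|---|---|---|
| $t$ | $1$ | $e_k\sim4/k^2$ | $e_k\sim8/k^2$ |
| $\ln\frac{1+\exp t}2+\frac t2$ | $3/2$ | $e_{k+1}/e_k\to2/3$ | $e_k\sim4/k^2$ |
| $t+\frac12t^2$ | $\infty$ | $e_{k+1}/e_k\to0$ | $e_k\sim4/k^2$ |

## 4 Conclusion

The penalty rule of [17] was introduced so that unbounded multipliers would not destroy convergence. Taken with equality, it also adapts to the degeneracy of a tame problem. It gives order $1/k$ within windows of length $O(\log\log k)$ in general. For convex problems without a dual solution and with linear $\phi$, it gives exact order $1/k^2$ with an explicit constant.

In the settings of Theorem 10 and part 3 of Theorem 11, a function $\phi$ with $a>1$ gives linear or superlinear convergence. The price is that $c_k$ then grows at least geometrically.

We have not treated inexact solutions of the subproblems. We also do not know the exact linear rate in Theorem 10, or whether the constant $2(p-1)$ in Theorem 7 can be raised to $2p(p-1)$ for tame nonconvex problems.

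## References

[1] H. Attouch, R. Cominetti, A dynamical approach to convex minimization coupling approximation with the steepest descent method, *J. Differential Equations* 128, 1996, pp. 519–540.

[2] D. P. Bertsekas, *Constrained Optimization and Lagrange Multiplier Methods*, Academic Press, 1982.

[3] E. G. Birgin, A. De Marchi, P. Mehlitz, Elastically safeguarded augmented Lagrangian methods, arXiv:2607.02697.

[4] J. Bochnak, S. Łojasiewicz, A converse of the Kuiper–Kuo theorem, *Lecture Notes in Math.* 192, Springer, 1971, pp. 254–261.

[5] A. De Marchi, T. Hoheisel, P. Mehlitz, Augmented Lagrangian methods for fully convex composite optimization, arXiv:2511.07117.

[6] D. Fernández, M. V. Solodov, Local convergence of exact and inexact augmented Lagrangian methods under the second-order sufficient optimality condition, *SIAM J. Optim.* 22, 2012, pp. 384–407.

[7] G. N. Grapiglia, Y. Yuan, On the complexity of an augmented Lagrangian method for nonconvex optimization, arXiv:1906.05622.

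[8] O. Güler, On the convergence of the proximal point algorithm for convex minimization, *SIAM J. Control Optim.* 29, 1991, pp. 403–419.

[9] M. R. Hestenes, Multiplier and gradient methods, *J. Optim. Theory Appl.* 4, 1969, pp. 303–320.

[10] A. F. Izmailov, A. S. Kurennoy, M. V. Solodov, Local convergence of the method of multipliers for variational and optimization problems under the sole noncriticality assumption, *Optimization Online*, 2013.

[11] Z. Ji, M. Dudík, R. E. Schapire, M. Telgarsky, Gradient descent follows the regularization path for general losses, *Proc. Conference on Learning Theory*, 2020.

[12] X. Lu, C. Su, Z. Tan, Essential multiplier methods for degenerate convex constraint representations, arXiv:2612.42148.

[13] H. Z. Luo, X. L. Sun, D. Li, On the convergence of augmented Lagrangian methods for constrained global optimization, *SIAM J. Optim.* 18, 2007, pp. 1209–1230.

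[14] M. J. D. Powell, A method for nonlinear constraints in minimization problems, in *Optimization* (R. Fletcher, ed.), Academic Press, 1969.

[15] R. T. Rockafellar, Augmented Lagrangians and applications of the proximal point algorithm in convex programming, *Math. Oper. Res.* 1, 1976, pp. 97–116.

[16] L. van den Dries, C. Miller, Geometric categories and o-minimal structures, *Duke Math. J.* 84, 1996, pp. 497–540.

[17] X. Zhu, J. Tang, J. Wang, S. Ding, Multiplier algorithm based on a new augmented Lagrangian function.
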